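# Optimal Regret for Linear Regulators with Uniform Disturbances of Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller steers a system $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^d$ at quadratic cost, knowing neither $A$ nor $B$. For Gaussian disturbances, the optimal regret over $n$ steps is known to have order $\sqrt n$. Here the $w_t$ are i.i.d. and uniform on an unknown convex body, or more generally have a density bounded above and below on it. We give one policy whose regret is $O\big(\sum_{t\le n}\sqrt{v(t)}/t\big)$, where $v(t)$ is the expected number of vertices of the convex hull of $t$ disturbances. Matching lower bounds determine the minimax regret up to constant factors: it is $\ln n$ for $d=1$, and $n^{(d-1)/(2d+2)}$ for $d\ge2$. If the support is known, or is a box with unknown sides, the minimax regret has order $\ln n$ in every dimension.

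## 1. Introduction and Summary

### 1.1 Main Model

Let the state $x_t\in\mathbb R^d$ respond to inputs $u_t\in\mathbb R^m$ according to
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
where the $w_t$ are i.i.d. with mean zero and density $f$. Step $t$ costs $x_t^\top Q_xx_t+u_t^\top Q_uu_t$, with $Q_x,Q_u$ known and positive definite. The pair $(A,B)$ and the density $f$ are unknown. A policy $\pi$ chooses $u_t$ from the history up to $x_t$, possibly with randomization.

For a stabilizable pair, let $P$ be the positive definite solution of the Riccati equation
$$P=\min_K\{Q_x+K^\top Q_uK+(A+BK)^\top P(A+BK)\}, \tag{2}$$
and let $K^*=K^*(A,B)$ be the minimizer. An informed controller would use $u_t=K^*x_t$, at average cost $J=\mathbf E[w_0^\top Pw_0]$. The *regret* of $\pi$ is
$$R_\pi(n)=\mathbf E\sum_{t<n}\big(x_t^\top Q_xx_t+u_t^\top Q_uu_t\big)-nJ. \tag{3}$$
Whenever this is finite, completing the square gives
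$$R_\pi(n)=\mathbf E\sum_{t<n}(u_t-K^*x_t)^\top(Q_u+B^\top PB)(u_t-K^*x_t)-\mathbf E[x_n^\top Px_n]. \tag{4}$$
We seek the slowest possible growth of $R_\pi(n)$.

### 1.2 Preliminaries - Background

Let $\mathbb B$ be the Euclidean unit ball. For $0<a\le1$, let $\mathcal F_a$ consist of the mean-zero densities whose support is a convex body $W\subset a^{-1}\mathbb B$, with $a\le f\le1/a$ on $W$.

**Assumption 1.** The density $f$ belongs to $\mathcal F_a$ for some $a$. Neither $a$ nor $W$ is known.

**Assumption 2.** The controller knows a gain $K_0$ for which $A+BK_0$ is stable.

The first assumption covers all centered uniform laws on convex bodies, and also symmetrically truncated normal laws. The second is customary in this subject.

Our starting point is the work of Cowan and Katehakis (2015) on bandits with uniform outcomes of unknown support. For gaps $\Delta_i$ and spans $S_i$, they showed that the optimal regret is asymptotic to
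$$\sum_{i:\Delta_i>0}\frac{\Delta_i}{\ln(1+2\Delta_i/S_i)}\,\ln n .$$
Two features of this formula stand out. Each coefficient stays bounded as $\Delta_i\to0$, whereas its Gaussian counterpart grows like $1/\Delta_i$. Also, the order is logarithmic even though the support is unknown.

A regulator has a continuum of actions with arbitrarily small gaps, and these force regret $\sqrt n$ under Gaussian noise. We ask whether the two features survive in this setting. They do for intervals and boxes. For general convex supports the regret still falls polynomially below $\sqrt n$, but ignorance of the support has a polynomial price, whose exponent we find exactly.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d,m,a,Q_x,Q_u,K_0$ and on a compact set $\mathcal S$ of systems, but not on $n$ or on $f\in\mathcal F_a$. We write $|\cdot|$ for Euclidean norm, volume or cardinality, $\|\cdot\|$ for the Frobenius norm, and TV for total variation distance.

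We use three standard facts. First, the stabilizable pairs form an open set on which $P$ and $K^*$ are smooth and $A+BK^*$ is stable. Second, let $v(t)$ be the expected number of vertices of $\operatorname{conv}(w_1,\dots,w_t)$. The identity of Efron (1965) reads
$$v(t)/t=\mathbf P\big(w_t\notin\operatorname{conv}(w_1,\dots,w_{t-1})\big), \tag{5}$$
so $v(t)/t$ is non-increasing. Third,
$$v(t)\le Ct^{\frac{d-1}{d+1}},\qquad\text{and}\qquad v(t)=O\big((\ln t)^{d-1}\big)\ \text{ for each fixed polytope }W. \tag{6}$$
For uniform $f$, see Groemer (1974) and Bárány and Larman (1988). The bounds extend to $\mathcal F_a$ by (5). Indeed, $f\le1/a$, and $f$ is a mixture that gives weight $a|W|\ge a^2$ to the uniform density.

Logarithmic regret for bandits and finite Markov decision processes goes back to Lai and Robbins (1985) and Burnetas and Katehakis (1996, 1997). For the regulator, regret $\sqrt n$ up to logarithms was obtained by Abbasi-Yadkori and Szepesvári (2011), and through certainty equivalence by Mania et al. (2019) and Faradonbeh et al. (2020). Simchowitz and Foster (2020) and Cassel et al. (2020) proved this order necessary for Gaussian noise. Polylogarithmic regret is known under additional structure, such as cost-free inputs, knowledge of $A$ or of $B$, or external hints; cf. Lai (1986), Cassel et al. (2020), Jedra and Proutiere (2022) and Akbari et al. (2022).

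The closest work on bounded noise concerns identification. Li et al. (2024) and Zeng et al. (2025) show that set-membership methods estimate a system at nearly the rate $1/n$ when the shape of the support is given. To our knowledge, no regret bound below $\sqrt n$ was available for (1) with both matrices unknown, even when the support is known.

## 2. Optimal Policies for Uniform Disturbances

### 2.1 The Lower Bounds

The policies in this subsection may know $n$. For $\vartheta=(A,B)$ and a $d\times m$ matrix $D$, put
$$\vartheta_\delta=\big(A-\delta DK^*(\vartheta),\ B+\delta D\big). \tag{7}$$
This perturbation is due to Simchowitz and Foster (2020). Under $\vartheta_\delta$, the residual $y_t=x_{t+1}-Ax_t-Bu_t$ is
$$y_t=w_t+\delta h_t,\qquad h_t=D\big(u_t-K^*(\vartheta)x_t\big). \tag{8}$$
Thus the two systems can be told apart only by departing from $K^*(\vartheta)$. For a set of times $I$, write $Z_I(K)=\sum_{t\in I}|u_t-Kx_t|^2$.

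**Lemma 1.** (a) *On a compact set of stabilizable pairs, every policy satisfies*
$$R_\pi(n)\ge c\min\{n,\ \mathbf EZ_{[0,n/2)}(K^*)\}-C,\qquad n\ge2. \tag{9}$$

(b) *Every stabilizable pair with $A\ne0$ has a neighborhood, and a matrix $D$ with $\|D\|=1$, such that for all $\vartheta$ in the neighborhood, all small $\delta>0$ and all finite $I\subset\{1,2,\dots\}$,*
$$\mathbf E_0Z_I(K^*(\vartheta))+\mathbf E_1Z_I(K^*(\vartheta_\delta))\ge c|I|\delta^2\big(0.9-\mathrm{TV}(\mathbf P_0,\mathbf P_1)\big). \tag{10}$$
*Here $\mathbf P_0,\mathbf P_1$ are the laws of $(x_t,u_t)_{t\le\max I}$ under $\vartheta,\vartheta_\delta$. The density $f$ may be drawn from a prior on $\mathcal F_a$.*

Let $\mathcal U$ be the class of uniform densities on origin-symmetric convex bodies $W$ with $\frac12\mathbb B\subset W\subset2\mathbb B$. Each has infinite Fisher information for a shift. The next result shows that a suitable mixture behaves like a regular model with information $O(n/N)$ per observation, even when the shifts are chosen adaptively.

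**Proposition 1.** *Let $d\ge2$ and $1\le N\le\min\{n^{(d-1)/(d+1)},n/2\}$. There is a prior on $\mathcal U$, carried by polytopes with a common set of at most $CN$ normals, with the following property. Draw $f$ from the prior, and then $w_0,\dots,w_{n-1}$ from $f$. Let each $h_t$ be a measurable function of $(y_s)_{s<t}$, with $\sum_t|h_t|^2\le\Lambda$ on every path. If $\mathbf Q_\delta$ is the law of the sequence $y_t=w_t+\delta h_t$, then*
$$\mathrm{TV}(\mathbf Q_0,\mathbf Q_\delta)\le C\delta\sqrt{\Lambda n/N}.$$

Both statements are proved in Section 5. They yield two lower bounds.

**Theorem 1.** *Let $d\ge2$, and let $\mathcal S$ be a compact set of stabilizable pairs with non-empty interior. For all large $n$ and all $1\le N\le n^{(d-1)/(d+1)}$, every policy has*
$$R_\pi(n)\ge c\sqrt N-C$$
*for some system in $\mathcal S$ and some $f\in\mathcal U$. The support may be taken to be a polytope whose normals lie in a set of at most $CN$ directions, announced in advance.*

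*Proof.* Choose an interior point $\vartheta$ of $\mathcal S$ with $A\neq0$, and draw $f$ as in Proposition 1. If $\mathbf E_0Z_{[0,n/2)}(K^*(\vartheta))>\sqrt N$, then (9) finishes the proof.

Otherwise, the event $G=\{\sum_{t<n/2}|h_t|^2\le10\sqrt N\}$ has $\mathbf P_0(G)\ge0.9$. In (8), replace $h_t$ by zero once $t\ge n/2$ or $\sum_{s\le t}|h_s|^2>10\sqrt N$. This does not change the restriction of $\mathbf P_1$ to $G$. Given the randomization of the policy, the history is a function of the residuals. Proposition 1 therefore gives
$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le0.1+C\delta\,\big(n/\sqrt N\big)^{1/2}.$$
Take $\delta^2=c\sqrt N/n$, with $c$ small enough that the right side is at most $1/2$. For large $n$ we have $\vartheta_\delta\in\mathcal S$. With $I=[1,n/2)$, the right side of (10) is at least $c\sqrt N$. Now apply (9) to one of the two systems and a suitable $f$. ∎

**Theorem 2.** *Let $d\ge1$, and let $f$ be a known centered uniform density on a convex body. Let $\mathcal S$ be a compact set of stabilizable pairs of positive Lebesgue measure. For all large $n$, every policy has*
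$$\sup_{\mathcal S}R_\pi(n)\ge c\ln n .$$
*Consequently, no policy has regret $o(\ln n)$ on a set of systems of positive measure.*

*Proof.* By shrinking $\mathcal S$, we may assume that it lies in a small ball on which Lemma 1(b) holds. Put $I_0=\{0,1\}$ and $I_k=[2^k,2^{k+1})$ for $k\ge1$. Let $r_k$ be the average of $\mathbf E_\vartheta Z_{I_k}(K^*(\vartheta))$ over $\vartheta\in\mathcal S$.

As $\delta\to0$, the map $\vartheta\mapsto\vartheta_\delta$ tends to the identity in $C^1$. For small $\delta$ it is therefore injective with Jacobian at least $1/2$. The image of $\mathcal S$ lies in a shrinking neighborhood of $\mathcal S$, and its volume tends to $|\mathcal S|$. Hence $\mathcal S_\delta=\{\vartheta\in\mathcal S:\vartheta_\delta\in\mathcal S\}$ eventually has measure at least $|\mathcal S|/2$.

A shift by $h$ moves $f$ by at most $C|h|$ in total variation. Coupling the two systems step by step, their histories through $I_k$ satisfy
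$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le C\delta\,\mathbf E_\vartheta\sum_{t<2^{k+1}}|u_t-K^*(\vartheta)x_t|.$$
Set $\delta=2^{-k/2}$, integrate (10) with $I=I_k$ over $\mathcal S_\delta$, and use Cauchy–Schwarz. For all $k$ beyond some $k_0$, this gives
$$r_k\ge c-C\sum_{j\le k}2^{(j-k)/2}\sqrt{r_j}.$$
Summing up to $\kappa=\lfloor\log_2n\rfloor-2$ yields $C\sum_{j\le\kappa}(r_j+\sqrt{r_j})\ge\kappa-k_0$. By Cauchy–Schwarz again, $\sum_{j\le\kappa}r_j\ge c\kappa$ for large $n$. The first claim follows from (9).

If the regret were $o(\ln n)$ on a set of positive measure, Egorov's theorem would make this uniform on a compact subset of positive measure. That contradicts the first claim. ∎

### 2.2 An Order-Optimal Policy

Least squares makes no use of the edge of the noise distribution. To use the edge one must locate it, although the disturbances themselves are not observed.

The following observation does this. Under a fixed gain, $x_{t+1}=Mx_t+w_t$ for an unknown matrix $M$. If $\lambda_t$ are convex weights with $\sum\lambda_tx_t=0$, then
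$$\sum\lambda_tx_{t+1}=\sum\lambda_tw_t\in W,$$
whatever $M$ may be.

**Policy Hull-CE: $\pi_{\rm H}$.** Epoch $k=1,2,\dots$ consists of four phases of $T=2^k$ steps each. It has a gain $K_k$, with $K_1=K_0$. In the first three phases, $u_t=K_kx_t$. Each sum or count below runs over the phase concerned.

i) After phase 1, form the polytope
$$V=\Big\{\sum\lambda_tx_{t+1}:\ \lambda_t\ge0,\ \sum\lambda_t=1,\ \sum\lambda_tx_t=0\Big\}.$$

ii) After phase 2, let $\tilde M$ minimize $\sum\operatorname{dist}(x_{t+1}-\tilde Mx_t,V)$.

iii) After phase 3, put $\hat\nu=1+\#\{t:x_{t+1}-\tilde Mx_t\notin V\}$ and $\sigma^2=\sqrt{\hat\nu}/T$.

iv) In phase 4, use $u_t=K_kx_t+\sigma\xi_t$, with the $\xi_t$ independent and uniform on $\{-1,1\}^m$. Let $(\hat M,\hat B)$ minimize $\sum\operatorname{dist}(x_{t+1}-\hat Mx_t-\sigma\hat B\xi_t,V)$. Put $\hat A=\hat M-\hat BK_k$ and $K_{k+1}=K^*(\hat A,\hat B)$.

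Among several minimizers, take the one of least norm. The epoch is *abandoned* as soon as one of the following occurs:

- (a) $|x_t|>k$;
- (b) a completed phase has $|\sum x_t|>T^{2/3}$;
- (c) $V$ is empty;
- (d) $(\hat A,\hat B)$ is not stabilizable, or $\|K^*(\hat A,\hat B)\|>k$.

The controller then uses $u_t=K_0x_t$ for the rest of the epoch and sets $K_{k+1}=K_0$.

The policy needs neither the horizon nor any information about $f$, and its fits are convex programs. Doubling epochs, input perturbation and a fallback gain come from the regulator literature cited above. Cutting the hull of input–output pairs at a fixed input resembles data envelopment analysis (Gijbels et al., 1999). The loss is a set-valued form of the insensitive loss of Vapnik (1995).

## 3. The Optimality Theorem and Finite Time Bounds

Our main upper bound adapts to the geometry of the support.

**Theorem 3.** *Let $\mathcal S$ be a compact set of pairs stabilized by $K_0$. For every system in $\mathcal S$, every $f\in\mathcal F_a$ and every $n\ge1$,*
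$$R_{\pi_{\rm H}}(n)\le C\sum_{t=1}^n\frac{\sqrt{v(t)}}{t}. \tag{11}$$

Before proving this, we derive the optimality of the policy.

**Theorem 4.** *Suppose also that $\mathcal S$ has non-empty interior, and let $\mathcal U\subset\mathcal F\subset\mathcal F_a$. Then, as $n\to\infty$,*
$$\inf_\pi\ \sup_{(A,B)\in\mathcal S,\ f\in\mathcal F}R_\pi(n)\ \asymp\ \begin{cases}\ln n,&d=1,\\[2pt] n^{\frac{d-1}{2d+2}},&d\ge2.\end{cases}$$
*The policy $\pi_{\rm H}$ attains this order. It also has regret $O\big((\ln n)^{(d+1)/2}\big)$ whenever the support is a fixed polytope.*

*Proof.* The upper bounds follow by inserting (6) in (11). For $d=1$ the lower bound is Theorem 2. For $d\ge2$ it is Theorem 1 with $N=n^{(d-1)/(d+1)}$. ∎

The proof of Theorem 3 rests on two lemmas about a single phase. Let $(\mathcal G_t)$ be a filtration and let $T\ge2$. For $t=1,\dots,T$, let $z_t$ be a $\mathcal G_t$-measurable vector of dimension at most $d+m$. Let $w_t\sim f$ be $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$. Suppose that, for some $b\ge1$ and a constant $c_0>0$,
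$$|z_t|\le b,\qquad \mathbf E[z_tz_t^\top\mid\mathcal G_{t-1}]\succeq c_0I\quad(t\ge2). \tag{12}$$
The letter $L$ denotes a quantity of the form $Cb^C$, which may increase from line to line. Write
$$\zeta=\Big|\sum_tz_t\Big|,\qquad p(V)=\int_{W\setminus V}f .$$
By Azuma's inequality, each fixed matrix $U$ with $\|U\|=1$ satisfies
$$\mathbf P\Big(\sum_t|Uz_t|^2<c_0T/4\Big)\le e^{-T/L}. \tag{13}$$

**Lemma 2.** *Let $V=\{\sum\lambda_tw_t:\lambda_t\ge0,\ \sum\lambda_t=1,\ \sum\lambda_tz_t=0\}$. Then $V\subset W$. Moreover, for integers $1\le s\le T/L$,*
$$\mathbf E\big[p(V)\mathbf 1\{\zeta\le T/L\}\big]\le L\frac{v(s)}s,\qquad \mathbf P\big(p(V)>\tfrac12,\ \zeta\le T/L\big)\le Le^{-T/L}.$$

*Proof.* The inclusion follows from convexity. Put $\gamma=c_0/(32b)$, and take a $\gamma/(2b)$-net $\mathcal E$ of the unit sphere with $|\mathcal E|\le L$. For $e\in\mathcal E$ define
$$I_e=\{t:\langle e,z_t\rangle\ge\gamma\},\qquad H_e=\operatorname{conv}\{w_t:t\in I_e\}.$$
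By (13), outside an event of probability $Le^{-T/L}$, we have $\sum_t|\langle e,z_t\rangle|\ge8\gamma T$ for all $e\in\mathcal E$. If also $\zeta\le4\gamma T$, then $\sum_t\langle e,z_t\rangle_+\ge2\gamma T$, and hence $|I_e|\ge\gamma T/b$.

We claim that $\bigcap_eH_e\subset V$. Let $w$ lie in the intersection. For each $e$, express $w$ with convex weights on $I_e$, and let $\bar z_e$ be the average of the $z_t$ with the same weights. Then $\langle e,\bar z_e\rangle\ge\gamma$ and $|\bar z_e|\le b$. Every unit vector therefore has positive inner product with some $\bar z_e$, so $0\in\operatorname{conv}\{\bar z_e\}$. Mixing the weights accordingly shows that $w\in V$.

It follows that $p(V)\le\sum_ep(H_e)$. Membership of $t$ in $I_e$ is decided before $w_t$ is drawn. The selected disturbances thus form an initial segment of an i.i.d. sequence with density $f$. By (5), the hull of its first $s$ terms misses expected mass at most $v(s)/s$. This proves the first bound, since $e^{-T/L}\le1/s\le v(s)/s$.

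By (5), (6) and Markov's inequality, there is an $s_0\le L$ such that the hull of $s_0$ points misses more than $1/(2|\mathcal E|)$ with probability at most $1/2$. Split the first $\lfloor\gamma T/b\rfloor$ terms of each selected sequence into blocks of length $s_0$. The event $p(H_e)>1/(2|\mathcal E|)$ requires every block to fail. This gives the second bound. ∎

The next lemma shows that an inner approximation missing mass $p$ permits estimation as though the noise had variance $p+1/T$.

**Lemma 3.** *Fix a compact convex set $V\subset W$ with $p=p(V)\le1/2$. Let $y_t=\Theta z_t+w_t$, and let $\hat\Theta$ minimize $\sum_t\operatorname{dist}(y_t-\hat\Theta z_t,V)$. For $0<\rho\le1/L$,*
$$\mathbf P\big(\|\hat\Theta-\Theta\|\ge\rho,\ \ p\zeta\le T\rho/L\big)\le L\exp\Big(-\frac{T\rho^2}{L(p+\rho)}\Big).$$

*Proof.* Let $\phi=\operatorname{dist}(\cdot,V)$, which is convex and 1-Lipschitz. Let $g$ equal its gradient off $V$, and zero on $V$. For $\|U\|=1$, the loss at $\Theta-\rho U$ minus the loss at $\Theta$ is at least
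$$\sum_{t:\,w_t\in V}\phi(w_t+\rho Uz_t)-\rho\Big\|\sum_tg(w_t)z_t^\top\Big\|. \tag{14}$$

Consider the first term. We have $|V|\ge a/2$ and $\operatorname{diam}V\le2/a$. Integrating over chords parallel to $h$ gives $|(V+h)\setminus V|\ge a|V||h|/2$ for $|h|\le1$. Steiner's formula gives $|(V+r\mathbb B)\setminus V|\le Cr$ for $r\le1$. Take $r$ to be a small multiple of $|h|$, and use $f\ge a$ on $V$, to obtain
$$\mathbf P\big(w_t\in V,\ \phi(w_t+h)\ge c|h|\big)\ge c|h|\qquad(|h|\le1). \tag{15}$$

Fix $U$. By (13), except with probability $e^{-T/L}$, at least $T/L$ indices have $|Uz_t|\ge c$. At each such index, (15) shows that the contribution to the first term is at least $c\rho$ with conditional probability at least $c\rho$. By the Chernoff bound, at least $T\rho/L$ such contributions occur, except with probability $e^{-T\rho/L}$.

Each of these contributions remains at least $c\rho/2$ when $U$ moves by $c/(2b)$. Take a union bound over a net of size at most $L$. Outside an event of probability $Le^{-T\rho/L}$, the first term of (14) is then at least $T\rho^2/L_1$ for all $U$, with a fixed $L_1=Cb^C$.

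For the second term, let $\bar g=\mathbf Eg(w_1)$, so that $|\bar g|\le p$. Then
$$\Big\|\sum_tg(w_t)z_t^\top\Big\|\le\Big\|\sum_t(g(w_t)-\bar g)z_t^\top\Big\|+p\zeta .$$
Each entry of the centered sum is a martingale with increments at most $2b$ and total conditional variance at most $Tpb^2$. By Bernstein's inequality for martingales, the norm of this sum is at most $T\rho/(3L_1)$, except with the probability stated in the lemma.

If also $p\zeta\le T\rho/(3L_1)$, then (14) is positive for every $U$. By convexity, all minimizers lie at distance less than $\rho$ from $\Theta$. ∎

*Proof of Theorem 3.* Note that $\sigma\le1$. Up to the end of epoch $k$, an input other than $K_0x_t$ is applied only when $|x_t|\le k$, and its gain has norm at most $Ck$. Since $K_0$ is stabilizing, $|x_t|+|u_t|\le Ck^2$ throughout epoch $k$, on every path.

Any fixed number of epochs thus costs a constant, and we may take $k$ large. Call an event *negligible* if its probability is at most $CT^{-2}$. Such an event contributes at most a constant to the expected cost of an epoch.

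**Step 1: arbitrary gains.** Condition on the history before epoch $k$, and put $M=A+BK_k$. We apply the lemmas with $z_t=x_t$ and $\Theta=M$ in phases 1 and 2. In phase 4 we take $z_t=(x_t,\xi_t)$ and $\Theta=(M,\sigma B)$.

If (a) occurs during a phase, complete that phase, for the analysis only, by setting $x_{t+1}=w_t$. The one-dimensional marginals of $f$ have bounded densities, so its covariance is at least $cI$. Hence (12) holds with $b=Ck^2$, and $L\le Ck^C$.

Write $p=p(V)$ and $\nu=1+Tp$. By Lemma 2, it is negligible that phase 1 passes tests (a) and (b) and yet $p>1/2$. Suppose from now on that $p\le1/2$.

Since $|V\triangle(V+h)|\le C|h|$, each residual in phase 3 falls outside $V$ with conditional probability within $Cb\|\tilde M-M\|$ of $p$. For $p>0$, apply Lemma 3 to phase 2 with $\rho=p/L$. Test (b) supplies the side condition, and these conditional probabilities are then at least $p/2$. The Chernoff bound gives
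$$\mathbf P\big(\hat\nu<\nu/4,\ \text{the epoch survives phase 3}\ \big|\ \text{history through phase 1}\big)\le Le^{-\nu/L}. \tag{16}$$
This is trivial for $p=0$. As $\hat\nu\ge1$, it follows that $\hat\nu\ge\nu T^{-0.02}$ outside a negligible event.

In phase 4, take $\rho=T^{-0.8}\sqrt\nu$. If test (b) is passed, then $\zeta\le2T^{2/3}$ outside a negligible event, by Hoeffding's inequality for the $\xi_t$. Since $p\le\sqrt{\nu/T}$, we then have
$$p\zeta\le2T^{1/6}\sqrt\nu\le T\rho/L .$$
Also $T\rho^2/(p+\rho)\ge T^{0.2}/2$. Lemma 3 shows that $\|\hat\Theta-\Theta\|<\rho$ outside a negligible event. Using $\nu\le T$,
$$\|(\hat A,\hat B)-(A,B)\|\le Ck\rho/\sigma\le Ck\,\nu^{1/4}T^{-0.295}\le T^{-0.04}.$$

Thus, outside a negligible event, either the epoch is abandoned by (a) or (b), or it is completed with $p\le1/2$ and $\|K_{k+1}-K^*\|\le CT^{-0.04}$. In both cases $K_{k+1}$ belongs to
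$$\mathcal K=\{K_0\}\cup\{K:\|K-K^*\|\le c\}.$$
Here $c$ is chosen so that $\|(A+BK)^j\|\le Ce^{-cj}$ for all $K\in\mathcal K$.

**Step 2: regular epochs.** Call epoch $k$ *regular* if $K_{k-1},K_k\in\mathcal K$. This is determined before the epoch starts, and by Step 1 its failure is negligible.

When epoch $k$ is regular, the gain switches at most three times during epochs $k-1$ and $k$, and always lies in $\mathcal K$. The initial state, of size at most $Ck^2$, decays during epoch $k-1$. Hence $|x_t|\le C$ throughout epoch $k$. In particular, (a) does not occur, and $b$ and $L$ may now be taken constant.

Within a phase, $(I-M)\sum x_t$ equals a bounded boundary term plus a sum of bounded independent centered vectors. Since $\|(I-M)^{-1}\|\le C$, Hoeffding's inequality gives
$$\mathbf P(\zeta>y)\le Ce^{-cy^2/T}. \tag{17}$$
Together with Step 1, this makes abandonment of a regular epoch negligible.

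Inequality (17) also removes the side condition from Lemma 3. In phases 2 and 4, conditionally on the earlier phases and provided $p\le1/2$,
$$\mathbf P(\|\hat\Theta-\Theta\|\ge\rho)\le Ce^{-cT\rho^2/(p+\rho)}\qquad(0<\rho\le1).$$
The range of $\rho$ has been extended to $1$ by monotonicity and a change of $c$. Integrating,
$$\mathbf E\min\{1,\|\hat\Theta-\Theta\|^2\}\le C\nu/T^2. \tag{18}$$

**Step 3: the cost of an epoch.** Discard the negligible events above. By Lemma 2 with constant $L$, there is a fixed integer $k_0\ge0$ such that
$$\mathbf E\nu\le C\,v(2^{k-k_0}).$$
Applying (18) in phase 2, the conditional mean of $\hat\nu$ given phase 1 is at most $\nu+C\sqrt\nu\le C\nu$. The input perturbation therefore costs at most a constant times
$$\mathbf E[T\sigma^2]=\mathbf E\sqrt{\hat\nu}\le C\sqrt{v(2^{k-k_0})}.$$

Smoothness of $K^*$ gives $\|K_{k+1}-K^*\|\le C\|\hat\Theta-\Theta\|/\sigma$, with $\hat\Theta$ from phase 4. By (18) and then (16),
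$$T\,\mathbf E\|K_{k+1}-K^*\|^2\le C+C\,\mathbf E\frac{\nu}{\sqrt{\hat\nu}}\le C+C\,\mathbf E\big[\sqrt\nu+\nu e^{-c\nu}\big]\le C\sqrt{v(2^{k-k_0})}.$$

In a regular epoch that is not abandoned,
$$\sum_t|u_t-K^*x_t|^2\le CT\|K_k-K^*\|^2+CT\sigma^2 .$$
Sum over the epochs begun before time $n$ and use (4), to get
$$R_{\pi_{\rm H}}(n)\le C\sum_{j\ge0:\,2^j\le n}\sqrt{v(2^j)}.$$
Finally, (5) gives $v(t)\ge v(2^j)/2$ for $2^{j-1}<t\le2^j$. This yields (11). ∎

Partial knowledge of the support can be used by enlarging $V$.

**Theorem 5.** *Suppose that $W$ is a polytope whose outer facet normals lie in a known set of $N$ directions. In step i), replace $V$ by the smallest intersection $V'$ of half-spaces with these normals that contains $V$. Under the hypotheses of Theorem 3, the resulting policy satisfies*
$$R_\pi(n)\le C\sqrt N\,\ln n\qquad(n\ge2),$$
*with $C$ independent of $N$. If instead $W$ is any known convex body, taking $V'=W$ gives $R_\pi(n)\le C\ln n$.*

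*Consequently, for $\mathcal S$ of positive measure, the minimax regret has order $\ln n$ in every dimension, both for uniform noise on a known body and for uniform noise in $\mathcal F_a$ on an unknown axis-parallel box.*

*Proof.* The preceding proof used only that $V$ is a compact convex subset of $W$, determined in phase 1, that obeys the two bounds of Lemma 2. Since $V\subset V'\subset W$, the second bound persists.

For the first, fix a normal $\omega$. In the notation of that lemma, let $t(e)$ maximize $\langle\omega,w_t\rangle$ over $I_e$. As before, $0\in\operatorname{conv}\{z_{t(e)}\}$, and therefore
$$\max_{w\in V}\langle\omega,w\rangle\ge\min_{e\in\mathcal E}\ \max_{t\in I_e}\langle\omega,w_t\rangle.$$
A fresh observation exceeds the maximum of $s$ others with probability $1/(s+1)$. A union bound over $\omega$ and $e$ gives the first bound of Lemma 2 for $V'$, with $N$ in place of $v(s)$. If $V'=W$, then $p=0$ and $\nu=1$.

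Step 3 now gives both upper bounds. The lower bound is Theorem 2. ∎

## 4. Comparison of the Regret Rates

In each row below, both $A$ and $B$ are unknown.

| Disturbance | Regret | Source |
|---|---|---|
| Gaussian | $\sqrt n$, optimal up to logarithms | Simchowitz and Foster (2020) |
| Uniform, known convex body | $\Theta(\ln n)$ | Theorems 2, 5 |
| Uniform, unknown interval or box | $\Theta(\ln n)$ | Theorems 2, 5 |
| Uniform, fixed unknown polytope | $O((\ln n)^{(d+1)/2})$ | Theorem 4 |
| Uniform, unknown convex body, $d\ge2$ | $\Theta(n^{(d-1)/(2d+2)})$ | Theorem 4 |

The last rate is $n^{1/6}$ in the plane and $n^{1/4}$ in three dimensions. Its exponent approaches the Gaussian value $1/2$ as $d$ grows.

These results determine orders of growth. Unlike the bandit theorem of Cowan and Katehakis, they do not identify a leading constant, and our constants may grow quickly with the dimension. We do not claim that the power of $\ln n$ for an unknown polytope is optimal.

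## 5. Additional Proofs

*Proof of Lemma 1.* (a) Let $\mathcal R$ be the map defined by the right side of (2), and put $P_j=\mathcal R^j(0)$. This map is monotone and concave, with $\mathcal R(P)=P$ and $\mathcal R(0)=Q_x\succeq cP$. By induction, $P_j\succeq(1-(1-c)^j)P$.

By dynamic programming, the expected cost of $r$ steps from any state is at least
$$\sum_{j<r}\mathbf E[w_0^\top P_jw_0]\ge rJ-C .$$
Hence $R_\pi(n)\ge R_\pi(s)-C$ for all $s\le n$.

If $R_\pi(n)>n$ there is nothing to prove. Otherwise the total expected cost is at most $Cn$, so some $s\in[n/2,n)$ has $\mathbf E|x_s|^2\le C$. Applying (4) at time $s$ gives (9).

(b) We follow the derivative computation of Simchowitz and Foster (2020). Let $M=A+BK^*$, and let primes denote derivatives along (7) at $\delta=0$. Since $A'+B'K^*=0$, differentiating (2) gives $P'=M^\top P'M$, so $P'=0$. Differentiating the first-order condition $Q_uK^*+B^\top PM=0$ then gives
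$$(Q_u+B^\top PB)(K^*)'=-D^\top PM.$$
The same condition shows that $M=0$ would force $K^*=0$ and $A=0$. We may therefore choose $D$ with $D^\top PM\neq0$. By smoothness, throughout a neighborhood and for small $\delta$, there is a unit vector $e=e(\vartheta,\delta)$ with
$$\big|(K^*(\vartheta_\delta)-K^*(\vartheta))x\big|\ge c\delta|\langle e,x\rangle|\quad\text{for all }x.$$

The marginals of $f$ have bounded densities. For small $c$ and $t\ge1$, we thus have $\mathbf P_0(|\langle e,x_t\rangle|\le c)\le1/20$. By Markov's inequality, with $\mathbf P_0$-probability at least $0.9$, at least half the times in $I$ have $|\langle e,x_t\rangle|>c$. On this event,
$$Z_I(K^*(\vartheta))+Z_I(K^*(\vartheta_\delta))\ge c|I|\delta^2 .$$
Integrating against the minimum of the measures $\mathbf P_0$ and $\mathbf P_1$ gives (10). ∎

*Proof of Proposition 1.* **The bodies.** Put $\alpha=N^{-1/(d-1)}$ and $\epsilon=N/n$. The hypothesis gives $\epsilon\le\min\{\alpha^2,1/2\}$. Choose a maximal family of unit vectors $e_1,\dots,e_\ell$ with $|e_i\pm e_j|\ge\alpha$ for $i\ne j$. Then $\ell\le CN$. For $\beta\in[1-\epsilon,1]^\ell$, let
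$$W_\beta=\{w:|\langle e_i,w\rangle|\le\beta_i\text{ for all }i\}.$$
By maximality, $(1-\epsilon)\mathbb B\subset W_\beta\subset(1+\alpha^2)\mathbb B$. So the uniform density on $W_\beta$ belongs to $\mathcal U$.

Say that $w\in W_\beta$ is *near facet $i$* if $|\langle e_i,w\rangle|>1-\epsilon$. Such a point lies within $3\alpha$ of $e_i$ or $-e_i$. This has three consequences:

- A point is near at most $7^d$ facets.
- On $[1-\epsilon,1]$, the density of $|\langle e_i,w\rangle|$ given $\beta$ is at most $C\alpha^{d-1}=C/N$, and it vanishes above $\beta_i$.
- Changing one coordinate $\beta_i$ changes $|W_\beta|$ by at most $C\epsilon/N=C/n$, and so changes $|W_\beta|^n$ by a bounded factor.

**The prior.** Let $F(r)=\min\{1,(1-r)_+^2/\epsilon^2\}$. Let $\psi=-F'/F$, which is $2/(1-r)$ on $(1-\epsilon,1)$ and zero below. Give $\beta$ the density proportional to
$$|W_\beta|^n\prod_i\big(-F'(\beta_i)\big).$$
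The third consequence implies $\mathbf P(\beta_i\ge r)\le CF(r)$. Put $\Gamma_t=\sum_i\psi(|\langle e_i,w_t\rangle|)$. The first two consequences give
$$\mathbf E\Gamma_t^2\le7^d\,\ell\,\frac CN\int_{1-\epsilon}^1\psi(r)^2F(r)\,dr\le\frac C\epsilon. \tag{19}$$

The factor $|W_\beta|^n$ cancels the normalization of the uniform likelihood. The marginal density of $w=(w_0,\dots,w_{n-1})$ is therefore
$$q(w)\ \propto\ \prod_iF\Big(\max_t|\langle e_i,w_t\rangle|\Big).$$
It is Lipschitz and compactly supported.

**The score.** Let $t(i)$ be the almost surely unique index attaining the $i$th maximum. Then
$$G_t:=-\nabla_{w_t}\ln q=\sum_{i:\,t(i)=t}\psi(|\langle e_i,w_t\rangle|)\operatorname{sgn}\langle e_i,w_t\rangle\,e_i .$$
We have $|G_t|\le\Gamma_t$. Since $\int\nabla_{w_t}q\,dw_t=0$, we also have $\mathbf E[G_t\mid w_s,\ s\neq t]=0$.

Let each $h_t$ be a function of $(w_s)_{s<t}$, with $\sum_t|h_t|^2\le\Lambda$. Put $S=\sum_t\langle h_t,G_t\rangle$ and $\eta_t=|h_t|\Gamma_t$.

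For $s<t$, let $G_s^{(t)}$ be given by the formula for $G_s$, with $w_t$ omitted from the maxima. None of $h_s,h_t,G_s^{(t)}$ depends on $w_t$. Hence
$$\mathbf E\big[\langle h_t,G_t\rangle\langle h_s,G_s\rangle\big]=\mathbf E\big[\langle h_t,G_t\rangle\langle h_s,G_s-G_s^{(t)}\rangle\big],$$
where integrability follows from (19).

Call $s$ and $t$ *linked* if, for some $i$, both points are near facet $i$ and they give the two largest values of $|\langle e_i,\cdot\rangle|$. The difference $G_s-G_s^{(t)}$ vanishes unless $s$ and $t$ are linked, and its norm is at most $\Gamma_s$. Each index is linked to at most $7^d$ others. Therefore
$$\mathbf ES^2\le\mathbf E\Big[\sum_t\eta_t^2+2\sum_{s<t\text{ linked}}\eta_s\eta_t\Big]\le(1+7^d)\,\mathbf E\sum_t|h_t|^2\Gamma_t^2 .$$
Given $\beta$, the variable $\Gamma_t$ is independent of $h_t$, and its law does not depend on $t$. By (19),
$$\mathbf ES^2\le C\Lambda\,\mathbf E\Gamma_0^2\le C\Lambda/\epsilon. \tag{20}$$

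**Conclusion.** Return to shifts $h_t=h_t(y_0,\dots,y_{t-1})$. For each $\theta$, the triangular map $y\mapsto y-\theta h(y)$ is a bijection that preserves Lebesgue measure. So $\mathbf Q_\theta$ has density $q(y-\theta h(y))$.

This density is Lipschitz in $\theta$ for each $y$, and the chain rule applies for almost every $(y,\theta)$. After the substitution $w=y-\theta h(y)$, each $h_t$ is a function of $(w_s)_{s<t}$. Thus (20) yields
$$\int\big|\partial_\theta\,q(y-\theta h(y))\big|\,dy=\mathbf E|S|\le C\sqrt{\Lambda/\epsilon}.$$
Integrating over $0\le\theta\le\delta$ completes the proof. ∎
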